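# ACTION-SET SHAPE AND THE REGRET OF CONFOUNDED LINEAR BANDITS WITH NON-ADAPTIVE CONTEXTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider contextual bandits with reward $x^\top\Theta a+\phi(x)+\varepsilon$, where $\Theta$ has $d=d_xd_a$ entries, the unknown confounder $\phi$ is bounded by one, and the noise is standard Gaussian. For $N$ actions, recent work leaves the regret between $\sqrt{dT\log N}$ and $\tilde O(d\sqrt{T\log N})$. We identify the geometric quantity that replaces $\log N$.

Fix any finite set $\mathcal S$ of positive dimension less than $d_a$, and let the action sets be affine images of $\mathcal S$. As $T\to\infty$, the minimax regret is $\Theta(\sqrt{\kappa(\mathcal S)dT})$ under the worst known i.i.d. law of contexts and action sets. It is $\Theta(\sqrt{\kappa(\mathcal S)dT\log T})$ for unknown sequences fixed in advance. Here $\kappa$ is an explicit offset Gaussian width, and the constants are universal.

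We then study a single full-dimensional catalog under a known context law. Lower bounds built from orthogonal contexts cannot exceed the order of $\sqrt{d_x}$ times the single-user regret. The true asymptotic regret can be larger than this by a factor of order $d_a^{1/4}$, already for $d_x=2$, and never by more.

## 1 INTRODUCTION

A recommender that serves many users must learn which items suit whom, while each user's general level of engagement masks the effect of the item shown. Anonymous (2026) models this with a bilinear treatment effect and an action-independent confounder. That paper proves regret $\tilde O(d\sqrt{T\log N})$ for an orthogonalized Thompson sampler, INF-TS, and a lower bound of order $\sqrt{dT\log N}$.

Its lower bound has two ingredients. The action sets are randomly placed copies of a cube. The contexts are orthogonal, so the problem splits into $d_x$ unrelated users. Both choices are special, which raises a question: what is the regret when the cube is replaced by another shape, and how much harder can related users be than unrelated ones?

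**Our contributions.** We answer both parts up to universal constants, for bounded confounders, Gaussian noise, long horizons, and contexts that do not react to the learner.

In Section 3.1 we define the *offset width* $\kappa$ of an action set. It is at most $\min\{\frac12\log N,\,d_a/4\}$ and can be exponentially smaller. For every sequence fixed in advance and every horizon, we obtain regret $O(\sqrt{\kappa dT\log(1+T/d)})$. For a known i.i.d. law, the logarithm disappears from the leading term (Section 3.3). In these environments this saves a factor $\sqrt d$ over the guarantee for INF-TS.

Section 3.4 gives matching asymptotic lower bounds for the affine images of *every* shape of dimension less than $d_a$.

Section 4 treats one fixed, full-dimensional catalog. If its single-user minimax regret is $c\sqrt T$, then its asymptotic regret under any known context law is $O(\sqrt{c\,dT})$. We construct catalogs that attain this throughout the range $\sqrt{d_a}\lesssim c\lesssim d_a$. The largest possible ratio to the benchmark $c\sqrt{d_xT}$ for unrelated users is therefore of order $d_a^{1/4}$.

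## 2 PRELIMINARIES

At time $t\in[T]$ the learner sees a context $x_t\in\mathbb R^{d_x}$ and a menu $\mathcal A_t\subset\mathbb R^{d_a}$ of at most $N$ actions. It selects $a_t\in\mathcal A_t$ and observes
$$r_t=x_t^\top\Theta a_t+\phi(x_t)+\varepsilon_t .$$
Write $\theta=\mathrm{vec}(\Theta)\in\mathbb R^d$, so that $x^\top\Theta a=\langle\theta,a\otimes x\rangle$. The regret is
$$\mathrm{Regret}_T=\sum_{t\le T}\max_{a\in\mathcal A_t}x_t^\top\Theta(a-a_t).$$

**Assumption 2.1 (Scale).** Contexts, actions and $\theta$ have Euclidean norm at most one, and $|\phi|\le M$ for a known $M\ge1$. The noises are i.i.d. $\mathcal N(0,1)$, independent of the contexts and menus.

**Assumption 2.2 (Non-adaptive environment).** One of the following holds.

- *Oblivious:* the sequence $(x_t,\mathcal A_t)$ is fixed in advance and revealed one round at a time.
- *Known law:* the pairs $(x_t,\mathcal A_t)$ are i.i.d. from a law $D$ known to the learner.

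Guarantees for oblivious sequences also cover unknown i.i.d. laws, by conditioning.

All minimax quantities take $M=1$. Let $R_T(D)$ be the minimax expected regret over $(\Theta,\phi)$ under a known law, and put
$$\Gamma(D)=\limsup_{T\to\infty}R_T(D)/\sqrt T .$$
The *single-user constant* $c(\mathcal A)$ is $\Gamma(D)$ for $d_x=1$, $x_t\equiv1$ and $\mathcal A_t\equiv\mathcal A$. In that problem the mean reward is an unknown affine function of the action.

### 2.1 Related works

Action centering is due to Greenewald et al. (2017) and Krishnamurthy et al. (2018). Kim et al. (2025) obtain $\tilde O(\sqrt{dT\log N})$ regret under adversarial confounding for a fixed action set without contexts. Their design puts half its mass on an anchor action, as ours does. Saha (2021) obtains $\tilde O(\sqrt{dT})$ regret from pairwise comparisons with changing menus.

Without confounding, Li et al. (2023) prove a lower bound of order $\sqrt{dT\log N\log T}$ for oblivious menus and match it up to iterated logarithms. We borrow their idea of revealing the parameter in stages. Our bounds apply to each shape separately and have no iterated logarithms. Our layered algorithm descends from Auer (2002) and Chu et al. (2011). Some restriction like Assumption 2.2 is necessary: for adaptive menus, Jin (2026) proves a lower bound of order $N^{1/4}\sqrt{dT}$ when $2\le N\le d$ and $T\ge d^2$.

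The closest work on geometry is Wagenmaker et al. (2021). They bound regret on a fixed action set through gap-weighted designs and gap-normalized Gaussian processes, and we use both ideas. Maiti et al. (2026) prove Gaussian-width lower bounds for non-adaptive best-arm identification. These works do not give a matching regret lower bound for every shape, or compare contextual with single-user regret.

We also draw on offset complexities (Liang et al., 2015), the log-determinant barrier (Foster et al., 2020), and lower bounds from Gaussian priors (Rusmevichientong & Tsitsiklis, 2010).

## 3 REGRET FOR EVERY SHAPE

### 3.1 The offset width

**Definition 3.1.** For a finite set $\mathcal S\subset\mathbb R^k$, let
$$\kappa(\mathcal S)=\sup_{f,v}\Big\{\mathbb E\max_{a\in\mathcal S}\big[f(a)+\langle g,v(a)\rangle\big]-\max_{a\in\mathcal S}\big[f(a)+\|v(a)\|^2\big]\Big\}.\tag{1}$$
The supremum is over all $m$ and all affine maps $f:\mathbb R^k\to\mathbb R$ and $v:\mathbb R^k\to\mathbb R^m$, with $g\sim\mathcal N(0,I_m)$.

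Taking an affine image cannot increase $\kappa$. Applying (1) to $(f/\beta,v/\beta)$ gives, for every $\beta>0$,
$$\mathbb E\max_a\big[f(a)+\langle g,v(a)\rangle\big]\le\max_a\big[f(a)+\|v(a)\|^2/\beta\big]+\beta\kappa(\mathcal S).\tag{2}$$
This is the usual Gaussian maximal inequality with $\kappa$ in place of $\frac12\log|\mathcal S|$.

**Proposition 3.2.** *Let $\mathcal S\subset\mathbb R^k$ be finite with at least two points.*

1. *We have $1/(2\pi)\le\kappa(\mathcal S)\le\min\{\frac12\log|\mathcal S|,\,k/4\}$. Moreover, $\kappa(\{\pm1\}^k)\ge k/(2\pi)$.*
2. *If $\mathcal S$ lies on the curve $(t,t^2,\dots,t^k)$, then $\kappa(\mathcal S)\le C\log(k+1)$, whatever its size.*
3. *If $\mathcal S$ lies in the unit ball, then $\kappa(\mathcal S)\le c(\mathcal S)$. If it also affinely spans $\mathbb R^k$, then $c(\mathcal S)\ge\sqrt k/4$.*

The proof is in Appendix E.1. Part 3 says that the single-user regret constant can serve as the logarithm of the number of actions.

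### 3.2 Layered pair sampling

Given an estimate $\hat u$ of $\Theta^\top x$, let $b$ be a greedy action and let $\hat\Delta(a)=\langle\hat u,b-a\rangle$. Algorithm 1 looks for a challenger whose uncertainty is large relative to its estimated gap. A fair coin then chooses between the challenger and $b$, so the confounder contributes only centered noise. Ties are broken by a fixed rule.

> **Algorithm 1: Layered pair sampling**
>
> **Input:** $B$ and $L$. For $\ell\in[L]$, set $\epsilon_\ell=2^{-\ell}$, $V_\ell=I$ and $Y_\ell=0$.
>
> In round $t$, set $\hat u=0$. For $\ell=1,\dots,L$:
>
> 1. Compute $b$ and $\hat\Delta$ from $\hat u$.
> 2. Test whether some $a\in\mathcal A_t$ has $B\|(a-b)\otimes x_t\|^2_{V_\ell^{-1}}>\epsilon_\ell(\epsilon_\ell+\hat\Delta(a))$.
> 3. If so, draw $a_t$ uniformly from $\{a,b\}$ and put $z_t=(a_t-\frac{a+b}2)\otimes x_t$. Add $z_tz_t^\top$ to $V_\ell$ and $z_tr_t$ to $Y_\ell$. End the round.
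> 4. Otherwise, set $\hat u=\mathrm{unvec}(V_\ell^{-1}Y_\ell)^\top x_t$.
>
> If the round passes every layer, play greedily for $\hat u$.

### 3.3 Regret upper bounds

**Theorem 3.3.** *Suppose Assumption 2.1 holds and every menu has $\kappa(\mathcal A_t)\le\bar\kappa$, for a known $\bar\kappa\ge1$.*

1. *With the parameters in Appendix C.2, Algorithm 1 satisfies, for every $T$ and every oblivious sequence,*
$$\mathbb E[\mathrm{Regret}_T]\le CM\sqrt{\bar\kappa\,dT\log(1+T/d)}.$$
2. *For a known law $D$, some policy satisfies, uniformly in $(\Theta,\phi)$,*
$$\mathbb E[\mathrm{Regret}_T]\le CM\sqrt{\bar\kappa\,dT}+O_{D,M,\bar\kappa}(\log(2T)).$$

The proof, in Appendix C, uses (2) to show that a suitable estimation error contracts in $L^4$ from one layer to the next. It takes no union bound over actions or rounds.

### 3.4 Matching lower bounds

**Theorem 3.4.** *Let $\mathcal S\subset\mathbb R^k$ be finite with at least two points, and let $d_a>k$ and $d_x\ge1$. Consider the environments satisfying Assumption 2.1 whose menus are affine images of $\mathcal S$.*

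1. *Some known law $D$ has $R_T(D)\ge\frac1{50}\sqrt{\kappa(\mathcal S)\,dT}$ for all large $T$.*
2. *The minimax regret over oblivious sequences is at least $\frac1{50}\sqrt{\kappa(\mathcal S)\,dT\log T}$ for all large $T$.*

*Both bounds hold with $\phi\equiv0$. The threshold on $T$ may depend on $\mathcal S$, $d_x$ and $d_a$.*

The proof is in Appendix D. Since $\max\{1,\kappa\}\le2\pi\kappa$, Theorem 3.3 matches both bounds up to universal constants. Taking $\mathcal S$ to be a cube gives the worst case over all menus of a given size.

**Corollary 3.5.** *Let $N,d_a\ge2$ and $M=1$. As $T\to\infty$, the minimax regret is $\Theta(\sqrt{dT\min\{\log N,d_a\}})$ under the worst known law. Over oblivious sequences it is larger by a factor $\Theta(\sqrt{\log T})$.*

## 4 THE PRICE OF CONTEXT FOR A FIXED CATALOG

Now let $\mathcal A_t\equiv\mathcal A$. Write $\Gamma(\mathcal A,d_x)$ for the supremum of $\Gamma(D)$ over context laws on the unit ball of $\mathbb R^{d_x}$.

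If the contexts lie in an orthonormal basis, then $\Gamma(D)\le2\sqrt{d_x}\,c(\mathcal A)$. To see this, give each basis vector its own single-user policy, restarted after every $\lceil T/d_x\rceil$ visits. There are at most $2d_x$ runs in total. The next theorem determines how far other contexts can exceed this benchmark.

**Theorem 4.1.**

1. *For every $d_x$ and every finite $\mathcal A$ in the unit ball that affinely spans $\mathbb R^{d_a}$,*
$$\Gamma(\mathcal A,d_x)\le C\sqrt{c(\mathcal A)\,d}\le2C\,d_a^{1/4}\sqrt{d_x}\,c(\mathcal A).$$
2. *Let $d_a\ge25$, and let $k$ be an integer in $[\sqrt{d_a},d_a/4]$. There is such a catalog $\mathcal A_k$ with $c(\mathcal A_k)\asymp k$ and*
$$\Gamma(\mathcal A_k,d_x)\ge\tfrac1{20}\sqrt{kd}\qquad\text{for every }d_x\ge2 .$$

*Consequently, for $d_a\ge25$ and $d_x\ge2$,*
$$\sup_{\mathcal A}\frac{\Gamma(\mathcal A,d_x)}{\sqrt{d_x}\,c(\mathcal A)}\asymp d_a^{1/4}.$$

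**The catalog.** Let $K=\lfloor(d_a-2)/k\rfloor$, so that $3\le K\le k$ and $Kk\ge d_a/2$. Let $p_1,\dots,p_K$ be the vertices of a regular polygon on the unit circle, and put $\eta=1/(16kK^2)$. Among coordinates $3,\dots,d_a$, choose $K$ disjoint blocks of size $k$. The catalog has two kinds of action.

- *Genre actions* $(j,\sigma)$, for $j\in[K]$ and $\sigma\in\{\pm1\}^k$. Such an action equals $p_j/2$ in the first two coordinates, $\eta\sigma$ in block $j$, and zero elsewhere.
- *Guards* $\pm e_i$, for $3\le i\le d_a$.

The guards ensure that whenever three genres are nearly optimal, the choice of $\sigma$ hardly matters. A single user therefore never needs more than two cubes explored at once. With contexts on a circle, different users prefer different genres, and all $K$ cubes must be learned. The proof is in Appendices E.2 and E.3.

## A NOTATION

The letter $C$ denotes a universal constant that may change between lines, and $\asymp$ denotes equality up to such constants. We write $\|y\|_V^2=y^\top Vy$ for vectors and $\|X\|_{L^4}=(\mathbb EX^4)^{1/4}$ for random variables. Logarithms are natural unless marked otherwise.

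## B CONCLUSION

In non-adaptive environments, the offset width determines the asymptotic worst-case regret over affine images of a shape. For a fixed catalog, context can multiply the regret by order $d_a^{1/4}$ beyond the benchmark for unrelated users, and by no more.

Our lower bounds are asymptotic in $T$, and we do not claim that the dependence on $M$ is optimal. For an unknown i.i.d. law, our bounds leave a factor $\sqrt{\log T}$ open. Theorem 4.1 gives the extreme ratio over catalogs, but not a formula for each catalog.

## C DEFERRED PROOFS OF THE REGRET UPPER BOUNDS

### C.1 One step of estimation

Fix a context $x$ and a menu. Let $u=\Theta^\top x$, let $a^*$ be optimal, and put $\Delta(a)=\langle u,a^*-a\rangle$. Define
$$\mathrm{err}(\hat u)=\max_a\big\{4|\langle\hat u-u,a-a^*\rangle|-\Delta(a)\big\}\ge0 .$$
Note that $\mathrm{err}(0)\le6$.

With $e=\mathrm{err}(\hat u)$, we have $|\langle\hat u,a^*-a\rangle-\Delta(a)|\le(e+\Delta(a))/4$. Taking $a=b$ gives $0\le\hat\Delta(a^*)\le e/4$. Since $\hat\Delta(a)=\hat\Delta(a^*)+\langle\hat u,a^*-a\rangle$, it follows that
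$$\Delta(a)\le\tfrac43\hat\Delta(a)+\tfrac e3,\qquad\hat\Delta(a)\le\tfrac54\Delta(a)+\tfrac e2.\tag{3}$$

**Lemma C.1.** *Fix $\hat u$, contexts $x_s$ and action pairs $(a_s',b_s)$. Play one action of each pair by independent fair coins, and define $z_s$ as in Algorithm 1. Let $V=I+\sum z_sz_s^\top$, $\theta'=V^{-1}\sum z_sr_s$ and $u'=\mathrm{unvec}(\theta')^\top x$. Suppose that $\alpha\ge0$ and $\beta>0$ satisfy*
$$\|(a-b)\otimes x\|^2_{V^{-1}}\le\beta(\alpha+\hat\Delta(a))\quad\text{for all }a\text{ in the menu}.$$
*Then $\|\mathrm{err}(u')\|_{L^4}\le\frac14(\alpha+\mathrm{err}(\hat u))+CM^2\bar\kappa\beta$.*

*Proof.* Put $h=(\alpha+\mathrm{err}(\hat u))/4$ and $y_a=(a-a^*)\otimes x$. The triangle inequality and (3) give
$$\|y_a\|^2_{V^{-1}}\le2\beta\big(2\alpha+\hat\Delta(a)+\hat\Delta(a^*)\big)\le16\beta(h+\Delta(a)).$$

Write $z_s=S_sw_s$, where $S_s$ is a fair sign and $w_s=\frac12(a_s'-b_s)\otimes x_s$. The matrix $V$ is deterministic. Also $r_s=\langle\theta,z_s\rangle+\mu_s+\varepsilon_s$, where $\mu_s$ is deterministic and $|\mu_s|\le2M$. Hence
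$$\theta'-\theta=\xi-V^{-1}\theta,\qquad\xi=V^{-1}\sum_sw_sS_s(\mu_s+\varepsilon_s).$$
The function $\Phi(\xi)=\max_a\{8|\langle\xi,y_a\rangle|-\Delta(a)\}$ is convex and nonnegative, and
$$\mathrm{err}(u')\le\tfrac12\Phi(\xi)+\tfrac12\Phi(V^{-1}\theta).$$

*Bias.* Since $\|\theta\|_{V^{-1}}\le1$,
$$8|\langle V^{-1}\theta,y_a\rangle|\le32\sqrt{\beta(h+\Delta(a))}\le h+\Delta(a)+256\beta .$$
So $\Phi(V^{-1}\theta)\le h+256\beta$.

*Reduction to a Gaussian.* The variable $S_s\varepsilon_s$ is standard Gaussian and independent of $S_s$. A fair sign has the law of $\mathbb E[\sqrt{\pi/2}\,g\mid\mathrm{sign}\,g]$ for a standard Gaussian $g$. By Jensen's inequality, there is therefore a centered Gaussian vector $\tilde\xi$, with covariance at most $8M^2V^{-1}$, such that $\mathbb E\Psi(\xi)\le\mathbb E\Psi(\tilde\xi)$ for every convex $\Psi$. We apply this with $\Psi=\Phi^4$.

*Gaussian tail.* The process $X_a=8\langle\tilde\xi,y_a\rangle$ is affine in $a$. Its variance is at most $\tau(h+\Delta(a))$, where $\tau=2^{13}M^2\beta$. Let $y\ge\max\{h,1024\tau\bar\kappa\}$. For either sign, (2) with parameter $64\tau$ gives
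$$\mathbb E\max_a\{\pm2X_a-\Delta(a)\}\le y/16+64\tau\bar\kappa\le y/8 .$$
Both maxima are nonnegative. By Markov's inequality, $Z=\max_a|X_a|/(y+\Delta(a))$ has median at most $1/2$.

The variable $Z$ is a $\sqrt{\tau/y}$-Lipschitz function of a standard Gaussian vector. Gaussian concentration gives
$$\mathbb P(\Phi(\tilde\xi)>y)=\mathbb P(Z>1)\le e^{-y/(8\tau)} .$$
Integrating, $\|\Phi(\xi)\|_{L^4}\le h+C\tau\bar\kappa$. Combining this with the bias bound proves the lemma. ∎

### C.2 Oblivious sequences

*Proof of Theorem 3.3(1).* Set $B=M^2\bar\kappa$ and $Q=Bd\log(1+T/d)$. If $Q>T$, take $L=0$; the trivial bound $2T$ suffices. Otherwise let $L\ge0$ be the largest integer with $\epsilon_L=2^{-L}\ge\sqrt{Q/T}$.

*Independence.* Give each pair (round, layer) its own coin and noise variable. This does not change the law of the interaction. Let $\mathcal G_\ell$ be generated by the variables of layers $1,\dots,\ell$ over all rounds.

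The matrix $z_tz_t^\top$ does not depend on the coin. By induction on $t$, $\mathcal G_{\ell-1}$ therefore determines which rounds reach layer $\ell$, their incoming estimates, which of them stop there, and the pairs used. So Lemma C.1 applies to layer $\ell$ conditionally on $\mathcal G_{\ell-1}$.

*Errors.* Let $e_{t,\ell}$ be the error of the layer-$\ell$ estimate if round $t$ passes layer $\ell$, and zero otherwise. Put $e_{t,0}=\mathrm{err}(0)$. Lemma C.1 with $\alpha=\epsilon_\ell$ and $\beta=\epsilon_\ell/B$, followed by Minkowski's inequality, gives
$$\|e_{t,\ell}\|_{L^4}\le\tfrac14\|e_{t,\ell-1}\|_{L^4}+C\epsilon_\ell .$$
By induction, $\|e_{t,\ell}\|_{L^4}\le C\epsilon_\ell$ with a larger universal constant.

*Regret.* Let $\mathcal T_\ell$ be the set of rounds that stop at layer $\ell$, and let $a_t'$ be the challenger. The stopping test and Lemma F.2(a) give
$$\sum_{t\in\mathcal T_\ell}\big(\epsilon_\ell+\hat\Delta(a_t')\big)\le\frac{4B}{\epsilon_\ell}\sum_{t\in\mathcal T_\ell}\|z_t\|^2_{V_\ell^{-1}}\le\frac{8Q}{\epsilon_\ell}.$$
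In particular, $|\mathcal T_\ell|\le8Q/\epsilon_\ell^2$. By (3) and Hölder's inequality, these rounds have expected regret at most
$$\frac{32Q}{3\epsilon_\ell}+\Big(\frac{8Q}{\epsilon_\ell^2}\Big)^{3/4}\Big(\sum_{t\le T}\mathbb Ee_{t,\ell-1}^4\Big)^{1/4}\le C\Big(\frac Q{\epsilon_\ell}+\frac{Q^{3/4}T^{1/4}}{\sqrt{\epsilon_\ell}}\Big).$$
Both terms grow geometrically in $\ell$, so their sum over $\ell\le L$ is at most $C\sqrt{QT}$. By (3), the greedy rounds add at most $CT\epsilon_L\le2C\sqrt{QT}$. ∎

### C.3 A known law

*Proof of Theorem 3.3(2).* In this proof, $O(\cdot)$ may depend on $D$, $M$ and $\bar\kappa$, but on nothing else.

Let $\mathcal E$ be the smallest subspace that almost surely contains all vectors $(a-a')\otimes x$ with $a,a'$ in the menu. If $\mathcal E=\{0\}$, there is no regret. Otherwise all design matrices below are restricted to $\mathcal E$. By compactness of its unit sphere, there is $\lambda>0$ such that
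$$\mathbb E\max_a\langle\xi,(a-b)\otimes x\rangle^2\ge\tfrac14\mathbb E\max_{a,a'}\langle\xi,(a-a')\otimes x\rangle^2\ge\lambda\|\xi\|^2\tag{4}$$
for all $\xi\in\mathcal E$ and all rules for choosing $b$.

*The design.* Epoch $j$ has $n=2^j$ rounds. It starts from an estimate $\hat\theta$ of norm at most two, initially zero, which defines $b$ and $\hat\Delta\le4$.

For a randomized rule $\pi$ that chooses a challenger $a$, put $w=(a-b)\otimes x$ and $\Sigma_\pi=\mathbb E_\pi ww^\top$. Let $B=M^2\bar\kappa$ and $\nu=\sqrt{B/(nd)}$. Choose $\pi$ to maximize
$$\nu\log\det\Sigma_\pi-\mathbb E_\pi\hat\Delta(a).$$
A maximizer exists because the rules form a weak-* compact convex set. Its matrix $\Sigma$ is nonsingular, since the uniform rule has finite objective by (4).

Define
$$\alpha(x,\mathcal A)=\max_a\big\{\nu\|(a-b)\otimes x\|^2_{\Sigma^{-1}}-\hat\Delta(a)\big\}\ge0 .$$
Differentiating the objective towards the rule that attains this maximum gives
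$$\mathbb E\alpha+\mathbb E_\pi\hat\Delta\le\nu d.\tag{5}$$
With (4), this yields $\nu\lambda\|\Sigma^{-1}\|\le\nu d+4$. Hence $\|\Sigma^{-1}\|=O(\sqrt n)$.

*The update.* In each round, draw a challenger from $\pi$ and choose between it and $b$ by a fair coin. Form $V$ and $\theta'$ from this epoch's data, as in Lemma C.1. The next estimate is $\theta'$ if $V\succeq n\Sigma/8$ and $\|\theta'\|\le2$. Otherwise it is zero.

By Lemma F.2(b), the first condition fails with probability $O(1/n)$. When it holds, $\|V^{-1}\|=O(n^{-1/2})$. The decomposition and Gaussian comparison in Lemma C.1 then bound the fourth moment of $\|\theta'-\mathrm{proj}_{\mathcal E}\theta\|$ by $O(1/n)$. So a reset to zero has probability $O(1/n)$.

*Regret.* Let $\bar e_j$ be the expected error, at a fresh draw from $D$, of the estimate produced by epoch $j$. Condition on that draw, on the earlier epochs, and on the current epoch's contexts and pairs. When $V\succeq n\Sigma/8$, Lemma C.1 applies with $\beta=8/(n\nu)$. Using (5),
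$$\bar e_j\le\tfrac14\bar e_{j-1}+C\sqrt{Bd/2^j}+O(2^{-j}).$$
By induction, $\bar e_j\le C\sqrt{Bd/2^j}+O(2^{-j})$. By (3) and (5), epoch $j$ costs at most $2^j(\frac43\nu d+\frac13\bar e_{j-1})$. Summing over epochs proves the claim. ∎

## D DEFERRED PROOF OF THE REGRET LOWER BOUNDS

*Proof of Theorem 3.4.* Write $\kappa=\kappa(\mathcal S)$ and $p=d_a-1$.

**A near-optimal witness.** Choose $f$ and $v$ whose value in (1) is at least $\kappa/2$. We may take $v$ to have values in $\mathbb R^k$ (see Appendix E.1), and we shift $f$ so that $\max f=0$. Put
$$\Delta=-f,\qquad H(y)=\max_a[\langle y,v(a)\rangle-\Delta(a)],\qquad\psi(r)=\mathbb EH(rg),\qquad F=\psi(1).$$
The second maximum in (1) is nonnegative, so
$$F\ge\kappa/2,\qquad\|v(a)\|^2\le F+\Delta(a)\quad\text{for all }a.\tag{6}$$

For $0\le r\le1$, convexity and $\psi(0)=0$ give $\psi(r)\le rF$. For $r\ge1$, (2) with $\beta=r^2$ gives $\psi(r)\le F+r^2\kappa\le3r^2F$. In both cases, $\psi(r)\le F(\frac14+3r^2)$.

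Let $O$ be a uniformly random $p\times k$ matrix with orthonormal columns. Let $\chi$ be the norm of an independent standard Gaussian vector in $\mathbb R^p$, so that $\mathbb E\chi\ge\sqrt{p/2}$. For fixed $y\ne0$, the vector $\chi O^\top y/\|y\|$ is standard Gaussian. Jensen's inequality in $\chi$ gives
$$\mathbb EH(O^\top y)\le\psi(\|y\|/\mathbb E\chi)\le F\big(\tfrac14+6\|y\|^2/p\big).\tag{7}$$
This also holds for $y=0$.

**The environment.** Use $J$ stages of $n=\lfloor T/J\rfloor$ rounds, and ignore any remaining rounds. Set
$$s^2=\frac{pd_x}{48nF},\qquad\tau_j^2=2^{1-j}\tau_1^2 .$$
We choose $J$ and $\tau_1$ at the end.

Let $W_1,\dots,W_J\in\mathbb R^{d_x\times p}$ have independent centered Gaussian entries. Their variance is $\tau_j^2-\tau_{j+1}^2$ for $j<J$, and $\tau_J^2$ for $j=J$. Put
$$W=\sum_jW_j,\qquad U_j=\sum_{i<j}W_i,\qquad G_j=(W-U_j)/\tau_j .$$
Then $G_j$ is standard Gaussian and independent of $W_1,\dots,W_{j-1}$. Take $\Theta=[\tau_1\mathbf 1,\ W]$ and $\phi=0$.

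In each round, independently draw $x_t$ uniformly from the standard basis and $O_t$ as above. In stage $j$, the menu is the image of $\mathcal S$ under the affine map
$$a\mapsto\Big(-\frac s{\tau_1}\big[\Delta(a)+\tau_j^{-1}x_t^\top U_jO_tv(a)\big],\ \ \frac s{\tau_j}O_tv(a)\Big).$$
The whole sequence can be drawn in advance. Labelling actions by preimages in $\mathcal S$, the mean reward is
$$s\big[x_t^\top G_jO_tv(a)-\Delta(a)\big].$$
The best action therefore earns $sF$ per round in expectation.

**What the learner earns.** In stage $j$, also give the learner $W_1,\dots,W_{j-1}$ and the matrices $O_t$ drawn so far. Let $\hat G_t$ be the posterior mean of $G_j$ before round $t$. Let $\bar\Delta_i$ be the average of $\mathbb E\Delta(a_t)$ over stage $i$.

For $i\le j$, the matrix $G_i$ equals $(\tau_j/\tau_i)G_j$ plus a known matrix. Lemma F.1 and (6) give
$$\mathbb E\|\hat G_t\|_F^2\le s^2n\sum_{i\le j}2^{i-j}(F+\bar\Delta_i).$$

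The pair $(x_t,O_t)$ is independent of $G_j$ and of the past. By (7), the expected reward in round $t$ is at most
$$\frac s2\,\mathbb E\big[H(2O_t^\top\hat G_t^\top x_t)-\Delta(a_t)\big]\le\frac s2\Big[\frac F4+\frac{24F}{pd_x}\mathbb E\|\hat G_t\|_F^2-\mathbb E\Delta(a_t)\Big].$$
By the choice of $s$, the middle term is at most $\frac12\sum_{i\le j}2^{i-j}(F+\bar\Delta_i)$. Its sum over $j$ is at most $\sum_i(F+\bar\Delta_i)$. The terms $\bar\Delta_i$ therefore cancel, and the total expected reward is at most $\frac58snJF$.

Since $pd_x\ge d/2$ and $F\ge\kappa/2$, the Bayes regret is at least
$$\tfrac38snJF\ge\tfrac1{37}J\sqrt{\kappa dn}.\tag{8}$$

**Part 1.** Take $J=1$ and $\tau_1=s/\rho$. The menus are $\{\rho(-\Delta(a),O_tv(a)):a\in\mathcal S\}$. For a small constant $\rho$ they lie in the unit ball. They are i.i.d., with a law that depends on neither $T$ nor $\Theta$. Also $\tau_1=O(T^{-1/2})$.

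**Part 2.** Take $J=\lfloor\frac12\log_2T\rfloor$ and $\tau_1=T^{-1/8}$. Then $\tau_j\ge T^{-3/8}$, so $s/\tau_j=O(T^{-1/8}\sqrt{\log T})$. The entries of $U_j/\tau_1$ have variance at most one.

In both parts, Assumption 2.1 fails with probability $\exp(-T^{\Omega(1)})$. The truncation remark in Appendix F and (8) give the stated bounds. ∎

## E DEFERRED PROOFS FOR THE WIDTH AND THE CATALOG

### E.1 Proof of Proposition 3.2

*Part 1.* Project $v$ onto the range of its linear part. This removes a constant vector, so it preserves the expectation in (1) and does not increase any norm. Hence $m=k$ suffices.

The inequality $\langle g,v\rangle\le\|v\|^2+\|g\|^2/4$ now gives $\kappa\le k/4$. Jensen's inequality bounds the expectation in (1) by $\frac12\log\sum_a\exp(2f(a)+2\|v(a)\|^2)$, which gives $\kappa\le\frac12\log|\mathcal S|$.

For the lower bounds, take $f=0$ and $r=(2\pi)^{-1/2}$. A scalar $v$ with extreme values $\pm r$ has value $r\sqrt{2/\pi}-r^2=1/(2\pi)$. On the cube, $v(a)=ra$ has value $k/(2\pi)$.

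*Part 2.* For $v\ne0$, we have $\langle g,v\rangle-\|v\|^2\le\frac14\langle g,v/\|v\|\rangle^2$. Along the curve, $v$ is a vector of polynomials of degree at most $k$. After removing their common factor, $v/\|v\|$ is a continuous spherical curve that meets almost every central hyperplane at most $k$ times.

By Crofton's formula its length is at most $\pi k$, so its covering numbers are at most $1+\pi k/\epsilon$. Dudley's entropy bound and Gaussian concentration give $\mathbb E\sup\langle g,v/\|v\|\rangle^2\le C\log(k+1)$.

*Part 3.* Fix $f$ and $v$. Give a single user the affine mean reward $T^{-1/2}[f(a)+\langle g,v(a)\rangle]$, and put $q=T^{-1}\sum_t\mathbb E\|v(a_t)\|^2$. By Lemma F.1, the posterior means $\hat g_t$ satisfy $\mathbb E\|\hat g_t\|^2\le q$. By Cauchy–Schwarz,
$$\frac1T\sum_t\mathbb E\langle g,v(a_t)\rangle=\frac1T\sum_t\mathbb E\langle\hat g_t,v(a_t)\rangle\le q .$$
The expected total reward is thus at most $\sqrt T\max_a[f(a)+\|v(a)\|^2]$. The Bayes regret is at least $\sqrt T$ times the expression in braces in (1). Truncating the prior gives $c\ge\kappa$.

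Now suppose that $\mathcal S$ spans. John's theorem, applied to the minimal enclosing ellipsoid, gives an affine map $v$ with $\|v\|\le1$ on $\mathcal S$. It also gives unit vectors $v_i\in v(\mathcal S)$ and probabilities $\lambda_i$ with $\sum\lambda_iv_i=0$ and $\sum\lambda_iv_iv_i^\top=I/k$.

Put $\epsilon=\frac12\sqrt{k/T}$. Let $P_i$ be the law of the history under means $\epsilon\langle v_i,v(a)\rangle$, and let $P_0$ be its law under zero means. These instances are admissible for large $T$. We have $\sum\lambda_i\mathrm{KL}(P_0,P_i)\le T\epsilon^2/(2k)=1/8$. By Pinsker's inequality, the average total variation distance is at most $1/4$.

Since $\sum\lambda_i\mathbb E_0\langle v_i,v(a_t)\rangle=0$, the learner earns at most $\epsilon/2$ per round on average, against an optimum of $\epsilon$. The regret is at least $\sqrt{kT}/4$. ∎

### E.2 The catalog is easy for one user

**Lemma E.1.** *Suppose three distinct genres of $\mathcal A_k$ contain $\epsilon$-optimal actions. Then any two actions of the same genre have means within $\epsilon/16$ of each other.*

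*Proof.* Write the user's parameter as $(q,\omega)$ with $q\in\mathbb R^2$. The contribution of $\sigma$ to a mean is at most $A=\eta k\|\omega\|_\infty$ in absolute value.

The three vertices form a triangle inscribed in the unit circle, with sides at least $2\sin(\pi/K)\ge4/K$. Each altitude is half the product of two sides. The triangle therefore has width at least $8/K^2$ in every direction, and so $4\|q\|/K^2\le\epsilon+2A$.

Comparing an $\epsilon$-optimal genre action with the best guard gives
$$\|\omega\|_\infty\le\|q\|/2+A+\epsilon\le K^2(\epsilon/4+A/2),$$
where we used $K\ge3$. Multiplying by $\eta k$ gives $A\le\epsilon/64+A/32$. Hence $2A\le\epsilon/16$. ∎

**Lemma E.2.** *We have $c(\mathcal A_k)\le Ck$.*

*Proof.* Let $T\ge k^2$. The *items* are the genre actions and one virtual item, whose value is the best guard's mean. Playing the virtual item means running MOSS on the guards (Lemma F.2(c)).

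Let $\epsilon_\ell=2^{1-\ell}$, let $L$ be the largest index with $\epsilon_L\ge k/\sqrt T$, and put $\delta_\ell=4^{\ell-L-1}$. All items start active. In phase $\ell=0,\dots,L$, estimate each active value to accuracy $\epsilon_\ell/8$. Keep the items whose estimates are within $\epsilon_\ell/4$ of the largest. After phase $L$, commit to an active item.

As long as all estimates have been accurate, an optimal item is active at the start of phase $\ell$, and all active gaps are at most $\epsilon_\ell$. In that case the phase succeeds with probability $1-\delta_\ell$ using at most $n_\ell=Ck^2\log(1/\delta_\ell)/\epsilon_\ell^2$ plays of active items, as follows.

- *The virtual item.* Run MOSS for $Cd_a/\epsilon_\ell^2$ rounds. By the inequalities of Markov and Chebyshev, its average reward is accurate with probability at least $3/4$. Take the median of $C\log(1/\delta_\ell)$ runs, and recall that $d_a\le k^2$.
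- *At most two active genres.* Each has at most $2^k$ active actions, with means linear in $(1,\sigma)$. Apply Lemma F.2(d) to each.
- *At least three active genres.* By Lemma E.1, it suffices to estimate one active action per active genre to accuracy $\epsilon_\ell/16$. This takes $CK\log(K/\delta_\ell)/\epsilon_\ell^2$ plays, and $K\le k$.

The active sets are nested. If the first failure occurs in phase $\ell$, all later items therefore still have gap at most $\epsilon_\ell$. Including the internal regret of MOSS, the expected regret is at most
$$C\sum_\ell n_\ell\epsilon_\ell+T\epsilon_L+T\sum_\ell\delta_\ell\epsilon_\ell+C\sqrt{d_aT}\le C\Big(\frac{k^2}{\epsilon_L}+T\epsilon_L\Big)\le Ck\sqrt T .\qquad∎$$

### E.3 Proof of Theorem 4.1

*Part 1.* Apply Theorem 3.3(2) with $\bar\kappa=4c(\mathcal A)$, which is allowed by Proposition 3.2(3). The second inequality follows from $c(\mathcal A)\ge\sqrt{d_a}/4$.

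*Part 2.* The catalog lies in the unit ball and affinely spans $\mathbb R^{d_a}$. Choose $m=\lfloor d_x/2\rfloor$ disjoint coordinate planes in $\mathbb R^{d_x}$, and let $x_{ij}$ be $p_j$ placed in plane $i$. Draw contexts uniformly from these $J=mK$ vectors. Note that $Jk\ge d/6$.

Let $g=(g_{ij})$ consist of independent $\mathcal N(0,I_k)$ blocks. Put $\gamma=1/(2\sqrt{d_x})$, $\tau^2=J/(4T)$ and $\phi=0$. The two rows of $\Theta$ for plane $i$ equal $\gamma I_2$ in the first two columns and $(\tau/\eta)p_jg_{ij}^\top$ in block $j$. All other entries are zero. Then $\|\Theta\|_F\le1$ except with exponentially small probability.

At context $x_{ij}$, the action $(j',\sigma)$ has mean
$$\langle p_j,p_{j'}\rangle\big(\gamma/2+\tau\langle g_{ij'},\sigma\rangle\big).$$
Call it *matched* if $j'=j$. The best matched action earns $\gamma/2+\tau k\sqrt{2/\pi}$ in expectation.

Every other action, including each guard, has mean $\mu+\tau\langle g,v\rangle$ for known $\mu\le\gamma/2-\zeta$ and known $v$ with $\|v\|\le1/\eta$. Here $\zeta>0$ does not depend on $T$.

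Let $\nu$ be the expected fraction of unmatched rounds. The Bayes regret is at least $T(\zeta\nu-O(\tau))$. If $\nu\ge T^{-1/4}$, this is of order at least $T^{3/4}$, which is more than we need.

Otherwise, Lemma F.1 gives $\mathbb E\|\hat g_t\|^2\le\tau^2T(k+o(1))$. By Cauchy–Schwarz, the Gaussian terms in unmatched rounds contribute $o(\tau T)$ in total. The current context is uniform and independent of $\hat g_t$, so matched play gains at most
$$\tau\sqrt k\,\sqrt{\mathbb E\|\hat g_t\|^2/J}\le\tau k\big(\tfrac12+o(1)\big)$$
per round over $\gamma/2$. The Bayes regret is therefore at least
$$\big(\sqrt{2/\pi}-\tfrac12-o(1)\big)\tau kT\ge\big(0.06-o(1)\big)\sqrt{kdT}.$$

After truncation, $\Gamma(\mathcal A_k,d_x)\ge\sqrt{kd}/20$. Part 1 then forces $c(\mathcal A_k)\ge k/C$, and Lemma E.2 gives the reverse bound. The final claim of the theorem follows by taking $k=\lceil\sqrt{d_a}\rceil$. ∎

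## F HELPER LEMMAS

**Lemma F.1 (Gaussian posterior).** *Let $g\sim\mathcal N(0,I)$, and observe $\langle g,w_s\rangle+\varepsilon_s$ with independent standard Gaussian noise. Suppose each bounded $w_s$ is determined by earlier observations and by side information independent of $(g,\varepsilon)$. Then the posterior mean before round $t$ satisfies $\mathbb E\|\hat g_t\|^2\le\sum_{s<t}\mathbb E\|w_s\|^2$.*

*Proof.* With $A=\sum_{s<t}w_sw_s^\top$, the posterior covariance is $(I+A)^{-1}$. Hence $\mathbb E\|\hat g_t\|^2=\mathbb E\,\mathrm{tr}(I-(I+A)^{-1})\le\mathbb E\,\mathrm{tr}A$. ∎

**Truncation.** Each Gaussian prior above violates Assumption 2.1 with probability $\exp(-T^{\Omega(1)})$. Extend the policy arbitrarily to inadmissible inputs. The regret has a second moment polynomial in $T$, so by Cauchy–Schwarz the violating event contributes $o(1)$. The minimax regret is therefore at least the Bayes regret minus $o(1)$.

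**Lemma F.2 (Standard results).**

(a) *(Abbasi-Yadkori et al., 2011, Lemma 11.) If $\|z_t\|\le1$ and $V_t=I+\sum_{s<t}z_sz_s^\top$, then $\sum_{t\le T}\|z_t\|^2_{V_t^{-1}}\le2d\log(1+T/d)$.*

(b) *(Tropp, 2012.) Let $w_1,\dots,w_n$ be i.i.d. in dimension at most $d$, with $\mathbb Eww^\top=\Sigma\succ0$ and $\|w\|^2_{\Sigma^{-1}}\le R$. Then $\sum w_sw_s^\top\succeq n\Sigma/2$ with probability at least $1-de^{-n/(8R)}$.*

(c) *(Lattimore & Szepesvári, 2020, Theorem 9.1.) On $m$ arms with standard Gaussian noise and gaps at most two, MOSS has expected regret at most $39\sqrt{mn}+2m$ in $n$ rounds.*

(d) *(Lattimore & Szepesvári, 2020, Chapters 21–22.) Suppose $n$ actions have means linear in known $m$-dimensional features, with standard Gaussian noise. Least squares on a G-optimal design estimates all their means to within $\epsilon$, with probability $1-\delta$, using $C(m\log(2n/\delta)/\epsilon^2+m^2)$ plays of those actions.*
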